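# Unit Root Theory for Signed Matrix Integer-Valued Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Signed thinning allows an integer-valued autoregression to have negative, complex and repeated unit roots. This paper determines the limit behavior of the signed matrix model Z-MINAR($p$), and of its least squares estimator, for every configuration of such roots. If the largest Jordan block on the unit circle has size $d$, the process grows like $T^{2d-1}$, against $T^{d-1/2}$ for a Gaussian autoregression. After rotation and scaling it converges to a degenerate square-root diffusion in which all the roots interact. The limiting equation can have several solutions from the origin. We prove that exactly one spends no time there, and that the model selects it. There is one exceptional case, a simple real root without drift. Its scale is $T/\log T$, and its limit is a Brownian motion stopped at an inverse local time. In all cases we obtain the joint limit law of the autoregressive coefficient estimators, including the Kronecker projection estimator. The results are a counterpart on $\mathbb Z$ of the Chan–Wei theory of unstable autoregressions.

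**Keywords:** Signed thinning operator; Matrix time series; Unit roots; Conditional least squares estimation; Degenerate diffusion

## 1 Introduction

Integer-valued autoregressions replace multiplication by the thinning operator of Steutel and van Harn (1979). The scalar model of Al-Osh and Alzaid (1987) and its multivariate version (Latour, 1997) have non-negative states and coefficients. Kim and Park (2008) and Kachour and Truquet (2011) removed both restrictions by signed thinning, and gave stationarity results under the usual autoregressive root condition. Cui and Hu (2026) combined signed thinning with the bilinear structure of Chen, Xiao and Yang (2021). They studied a projection estimator for the resulting Z-MINAR model when $\rho(\mathbf A)\rho(\mathbf B)<1$.

A main motivation for these models is non-stationary data, so one needs to know what happens at the boundary of that condition. For real-valued autoregressions, Chan and Wei (1988) treated arbitrary roots on the unit circle. For counts, Wei and Winnicki (1990) treated a critical branching process with immigration. Barczy, Ispány and Pap (2011) proved a squared Bessel limit for unstable INAR($p$) processes, and described it as a first step towards a general theory of non-stationary integer-valued series. Later work covers estimation (Barczy, Ispány and Pap, 2014; Ispány, Körmendi and Pap, 2014; Lu and Ispány, 2026) and decomposable critical models (Barczy and Bezdány, 2026).

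These results for counts rest on non-negativity. The Perron–Frobenius theorem leaves a primitive model only the simple unit root $1$. The conditional variance is linear in the state, and immigration pushes the process away from zero. Under signed thinning all three properties fail. The variance depends on the absolute values of the coordinates, so each root changes the noise that drives every other root. The limiting equation may also admit the solution zero, so identifying that equation does not identify the limit. To our knowledge, no limit theory has been available in this setting.

This paper supplies one for every order, matrix size and unit root structure, assuming non-degenerate thinning. Theorem 4.1 gives the limit process and Theorem 4.2 the limit law of the estimators. Theorem 4.3 treats the one exceptional case, which already occurs in the model of Cui and Hu with symmetric innovations. The scalar signed models are included.

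The main difficulty is at the origin. For a scalar double root, the limiting equation is $Y''=|Y|^{1/2}\dot W$. Gomez et al. (2017) showed that it has several solutions from zero. They proved uniqueness from other points for exponents above $1/2$, and Mueller and Truong (2020) considered the third-order equation. Tanaka (2026) shows that, for a related first-order equation, the solution selected by a discretization can depend on the initialization. We settle uniqueness and selection in every order and dimension. Our proof adapts the excursion argument of Bass and Pardoux (1987); see also Georgiou, Mijatović and Wade (2019). It combines that argument with volume preservation and an occupation estimate for the integer-valued chain.

Section 2 defines the model and Section 3 the estimators. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

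## 2 The Z-MINAR($p$) model

### 2.1 Definitions

For $\phi\in\mathbb R$ and $y\in\mathbb Z$, let $\phi\odot y$ be $\operatorname{sign}(y)$ times a sum of $|y|$ i.i.d. integer-valued *counting variables* with mean $\phi$. For real matrices $\mathbf A=(\alpha_{ik})$ and $\mathbf B=(\beta_{jl})$ of orders $m$ and $n$, put
$$(\mathbf A\circledast_s\mathbf Y\circledast_s\mathbf B^\top)_{ij}=\sum_{k,l}(\alpha_{ik}\beta_{jl})\odot y_{kl}.$$
Bernoulli counting variables give the operator of Cui and Hu (2026).

**Definition 2.1.** A Z-MINAR($p$) process satisfies
$$\mathbf X_t=\sum_{h=1}^p\mathbf A_h\circledast_s\mathbf X_{t-h}\circledast_s\mathbf B_h^\top+\mathbf E_t,\qquad t\ge1,$$
with fixed initial values. The counting laws do not depend on $t$, the $\mathbf E_t$ are i.i.d., and all counting variables and innovation matrices are independent.

### 2.2 Vectorized Representation

Stack $\operatorname{vec}\mathbf X_t,\dots,\operatorname{vec}\mathbf X_{t-p+1}$ into $x_t\in\mathbb Z^{mnp}$. Let $\Theta=[\mathbf B_1\otimes\mathbf A_1,\dots,\mathbf B_p\otimes\mathbf A_p]$, with companion matrix $\Phi$. Put $J=(I,0,\dots,0)^\top$ and $c=\mathbb E\operatorname{vec}\mathbf E_t$. Then
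$$x_t=\Phi x_{t-1}+J(c+U_t),\qquad \operatorname{Cov}(U_t\mid\mathcal F_{t-1})=V(x_{t-1})+\Sigma_E,\tag{2.1}$$
where $U_t$ is a martingale difference and $\Sigma_E=\operatorname{Cov}(\operatorname{vec}\mathbf E_t)$. Here $V(x)=\sum_j|x_j|V_j$, and $V_j$ is the diagonal matrix of the variances of the counting variables applied to coordinate $j$.

### 2.3 Unit Root Structure

Suppose $\rho(\Phi)=1$. Write $\mathbb R^{mnp}=\mathbb U\oplus\mathbb S$ for the spectral subspaces of the eigenvalues on and inside the unit circle, with projections $\Pi$ and $\Pi_S$. On $\mathbb U$ we have $\Phi=Re^N$, where $R$ is semisimple, $N$ is nilpotent and $RN=NR$. Let $d$ be the size of the largest Jordan block on $\mathbb U$.

Jordan chains of $N$ give a decomposition into $R$-invariant real subspaces
$$\mathbb U=\bigoplus_{l=1}^d\bigoplus_{i=0}^{l-1}\mathbb U_{l,i}.$$
The map $N$ sends $\mathbb U_{l,i}$ bijectively to $\mathbb U_{l,i+1}$ for $i<l-1$, and annihilates $\mathbb U_{l,l-1}$. Let $\Pi_i$ project onto $\bigoplus_l\mathbb U_{l,i}$.

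Fix an inner product for which $\mathbb S$ and the $\mathbb U_{l,i}$ are orthogonal, $R$ is an isometry, and $\Phi$ has norm at most $\theta<1$ on $\mathbb S$. A star denotes the adjoint. Let $\Lambda$ consist of $1$ and the eigenvalues of $R$. Let $P_\lambda$ be the complex eigenprojections of $R$, with $P_1=0$ if $1$ is not an eigenvalue. Define
$$z_t=R^{-t}\Pi x_t,\qquad w_t=\Pi_Sx_t,\qquad D_T=\sum_{i=0}^{d-1}T^{d+i}\Pi_i,\qquad b=\mathbf 1_{\{d=1\}}P_1\Pi Jc.$$

## 3 Parameter Estimation

### 3.1 Conditional Least Squares Estimation

The estimator $(\hat\Theta,\hat c)$ minimizes $\sum_{t=1}^T|\operatorname{vec}\mathbf X_t-\Theta x_{t-1}-c|^2$ without constraints. With $\bar x_t=(x_t,1)$,
$$[\hat\Theta-\Theta,\ \hat c-c]=\Big(\sum_{t\le T}U_t\bar x_{t-1}^*\Big)\Big(\sum_{t\le T}\bar x_{t-1}\bar x_{t-1}^*\Big)^{-1}.\tag{3.1}$$

### 3.2 Projection Estimation Method

For $p=1$, let $\hat{\mathbf B}\otimes\hat{\mathbf A}$ be the Kronecker product nearest to $\hat\Theta$ in Frobenius norm. Normalize $\mathbf A$ and $\hat{\mathbf A}$ to have norm one, and fix the sign of one non-zero entry. This is the estimator of Cui and Hu without truncation at zero. It is computed from a leading singular value that is simple at $\Theta$. Hence it is a smooth function of $\hat\Theta$ near $\Theta$. Let $\mathcal J$ be its derivative at $\Theta$.

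## 4 Theory

### 4.1 Regularity Conditions

**Assumption 4.1.** Every counting law has positive variance and all moments.

**Assumption 4.2.** The innovation $\mathbf E_t$ has all moments and charges every point of $\mathbb Z^{m\times n}$.

**Assumption 4.3.** $\rho(\Phi)=1$. For $p=1$ this reads $\rho(\mathbf A)\rho(\mathbf B)=1$.

These assumptions hold throughout. The first two cover signed Bernoulli thinning with $0<|\alpha_{ik}\beta_{jl}|<1$ and independent two-sided extended Poisson innovations. They make $(x_t)$ irreducible and give $V(x)\asymp|x|I$.

We call the model **exceptional** if $\dim\mathbb U=1$ and $b=0$, and **regular** otherwise. Thus the model is exceptional when its only unit root is a simple $-1$, or a simple $+1$ without drift.

### 4.2 The Limit Process

Let $\mathbb M$ be the real Euclidean space of families $v=(v_\lambda)_{\lambda\in\Lambda}$ in $\mathbb C^{mn}$ with $v_{\bar\lambda}=\overline{v_\lambda}$. Put $v(t)=\sum_\lambda\lambda^tv_\lambda$, and write $\operatorname{Av}$ for the Cesàro mean over $t$ of an almost periodic sequence. For $y\in\mathbb U$, define $\Gamma(y)$ on $\mathbb M$, and define $K:\mathbb M\to\operatorname{ran}\Pi_0$, by
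$$\langle v,\Gamma(y)v\rangle=\operatorname{Av}\,v(t)^\top V(R^ty)\,v(t),\qquad Kv=\sum_\lambda\bar\lambda P_\lambda\Pi_0Jv_\lambda.$$
The map $\Gamma$ is Lipschitz and positively homogeneous of degree one. Parseval's identity gives $\Gamma(y)\asymp|y|I$. The map $K$ is onto, because no left eigenvector of a companion matrix annihilates $J$.

With $W$ a standard Brownian motion in $\mathbb M$, consider
$$dZ=(NZ+b)\,ds+K\,dM,\qquad dM=\Gamma(Y)^{1/2}dW,\qquad Y=\Pi_{d-1}Z,\tag{4.1}$$
with $Z(0)=0$ and $M(0)=0$. A weak solution is **non-sticky** if almost surely $Y(s)\ne0$ for almost every $s$. Put
$$Z^T(s)=D_T^{-1}z_{\lfloor Ts\rfloor},\qquad M^T(s)=T^{-d}\sum_{t\le Ts}(\bar\lambda^{t-1}U_t)_{\lambda\in\Lambda}.$$

**Theorem 4.1 (Functional Limit Theorem).** *Suppose the model is regular.*

*(i) Equation (4.1) has a non-sticky solution, unique in law. If $d\ge2$, then $Z(s)\ne0$ for all $s>0$ almost surely.*

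*(ii) For this solution, $(Z^T,M^T)\Rightarrow(Z,M)$ locally uniformly. Moreover,*
$$\max_{t\le T}\big|T^{1-2d}x_t-R^t\Pi_{d-1}Z^T(t/T)\big|\xrightarrow{P}0.$$

**Remark 1.** If $b=0$, as is always the case for $d\ge2$, then $Z\equiv0$ also solves (4.1). The innovation variance does not enter (4.1), and the innovation mean enters only through $b$.

### 4.3 Asymptotic Properties of the Estimators

Put $\tilde Z_\lambda=(P_\lambda Z,\mathbf 1_{\{\lambda=1\}})$ and
$$G_U=\sum_\lambda\int_0^1dM_\lambda\,\tilde Z_\lambda^*,\qquad H_U=\sum_\lambda\int_0^1\tilde Z_\lambda\tilde Z_\lambda^*\,ds.$$
For the stable directions, put
$$\mathcal S(y)=\sum_{j\ge0}(\Phi^j\Pi_SJ)\,V(R^{-j-1}y)\,(\Phi^j\Pi_SJ)^*,$$
$$H_S=\int_0^1\operatorname{Av}\mathcal S(R^tY(s))\,ds,\qquad \Omega(y)=\operatorname{Av}\,\mathcal S(R^ty)\otimes V(R^ty).$$
Given $(Z,M)$, let $\operatorname{vec}G_S$ be centered normal with covariance $\int_0^1\Omega(Y)\,ds$.

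**Theorem 4.2 (Estimators, Regular Case).** *Suppose the model is regular. Then $H_U$ and $H_S$ are almost surely invertible and, jointly,*
$$T^{1-d}\big[(\hat\Theta-\Theta)D_T,\ \hat c-c\big]\Rightarrow G_UH_U^{-1},\qquad \sqrt T\,(\hat\Theta-\Theta)|_{\mathbb S}\Rightarrow G_SH_S^{-1}.$$
*If $\sum_h\mathbf B_h\otimes\mathbf A_h\ne I$, the limit of $T^{1-d}(\hat c-c)$ is almost surely non-zero. For $p=1$,*
$$\sqrt T\,(\hat{\mathbf A}-\mathbf A,\ \hat{\mathbf B}-\mathbf B)\Rightarrow\mathcal J\big(G_SH_S^{-1}\Pi_S\big).$$

The coefficients are therefore estimated at rate $T^{i+1}$ on $\operatorname{ran}\Pi_i$, and the projection estimator has a mixed normal limit. Under the stated condition the intercept estimator is inconsistent, and it diverges when $d\ge2$.

### 4.4 The Exceptional Case

Write $\mathbb U=\mathbb Re$, $\Phi e=\lambda e$ and $\Pi x=(\ell x)e$, and let $v=\ell JV(e)J^\top\ell^\top>0$. Let $\mathcal W$ be a Brownian motion with covariance $V(e)/v$, so that $\omega=\ell J\mathcal W$ is standard. Its local time at zero is $\mathsf L=|\omega|-\int\operatorname{sign}(\omega)\,d\omega$. Put
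$$\tau=\inf\{s:\mathsf L(s)>1\},\qquad\mathcal I=\int_0^\tau|\omega|\,ds.$$

**Theorem 4.3 (Exceptional Case).** *Suppose the model is exceptional. Then, jointly,*
$$\frac{\log T}{T}\max_{t\le T}|\ell x_t|\Rightarrow\frac v2\max_{s\le\tau}|\omega(s)|,\qquad \frac T{\log T}(\hat\Theta-\Theta)e\Rightarrow\frac{2\lambda}{\mathcal I}\int_0^\tau\omega\,d\mathcal W,$$
$$\sqrt{\frac T{\log T}}\,(\hat\Theta-\Theta)|_{\mathbb S}\Rightarrow\frac{\sqrt{2\mathcal I}}{\tau}\,\mathcal N.$$
*Here $\operatorname{vec}\mathcal N$ is centered normal with covariance $\mathcal S(e)^{-1}\otimes V(e)$, independent of $\mathcal W$. Also $\hat c-c=O_P(1/\log T)$. For $p=1$,*
$$\sqrt{T/\log T}\,(\hat{\mathbf A}-\mathbf A,\ \hat{\mathbf B}-\mathbf B)\Rightarrow\sqrt{2\mathcal I}\,\tau^{-1}\mathcal J(\mathcal N\Pi_S).$$

## 5 Examples

**A stochastic cycle.** Let $X_t=(2\cos\vartheta)\odot X_{t-1}+(-1)\odot X_{t-2}+E_t$, with $\vartheta/\pi$ irrational and counting variances $v_1,v_2$. By Theorem 4.1, $X_t/T$ is asymptotically $\operatorname{Re}(\mathcal Z(t/T)e^{i\vartheta t})$ for a complex diffusion $\mathcal Z$. Averaging over the phase gives radial and tangential variances $a_-|\mathcal Z|$ and $a_+|\mathcal Z|$, where
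$$a_\pm=\frac{(3\pm1)v_1+(3\pm\cos2\vartheta)v_2}{3\pi\sin^2\vartheta}.$$
By Itô's formula, $4|\mathcal Z|/a_-$ is a squared Bessel process of dimension $2a_+/a_-\in(1,4)$. The limiting amplitude returns to zero exactly when $v_1+v_2\cos2\vartheta<0$.

**A double root.** For $X_t=2\odot X_{t-1}+(-1)\odot X_{t-2}+E_t$, the process $T^{-3}X_{\lfloor Ts\rfloor}$ converges to the non-sticky solution of $Y''=\sqrt{(v_1+v_2)|Y|}\,\dot W$.

**Positive matrices.** In the model of Cui and Hu with positive $\mathbf A,\mathbf B$ and $\rho(\mathbf A)\rho(\mathbf B)=1$, the only unit root is a simple $1$. With symmetric innovations, Theorem 4.3 applies. The normalization of their estimator then changes from $\sqrt T$ to $\sqrt{T/\log T}$.

**A scalar root $\phi=\pm1$.** For $m=n=p=1$ in the exceptional case, $2\int_0^\tau\omega\,d\omega=-\tau$. Hence
$$\frac{T}{\log T}(\hat\phi-\phi)\Rightarrow-\frac{\phi\,\tau}{\mathcal I}.$$
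This analogue of the Dickey–Fuller law has no nuisance parameters.

## 6 Conclusion

Theorems 4.1–4.3 cover every unit root structure of the signed model with non-degenerate thinning. The state feeds back into the noise, which doubles the growth exponent of the Gaussian theory and couples the different frequencies. The exception is a single real root without drift, where a logarithm appears. We have not treated degenerate counting laws, such as zero coefficients under Bernoulli thinning, or matrices whose size grows with $T$.

## Appendix: Proofs

Constants $C$ and $c_0>0$ may change from line to line, and $\|\cdot\|_q$ is the $L^q$ norm. We use three published results.

**(F1)** (Delarue and Menozzi, 2010; Menozzi, 2011, Corollary 1.1.) Consider the chain $dY^{(j)}=Y^{(j+1)}ds$ for $j<d-1$, with $dY^{(d-1)}=\tilde\sigma(Y)dW$ and $Y\in\mathbb R^k$. Suppose $\tilde\sigma\tilde\sigma^*$ is bounded, Lipschitz and uniformly positive definite. Then the chain has a transition density. For $s\le1$, the density from $z$ to $z'$ is at least
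$$C^{-1}s^{-kd^2/2}\exp\{-Cs|\mathbb T_s^{-1}(z_s-z')|^2\}.$$
Here $z_s$ is the noiseless flow from $z$, and $\mathbb T_s$ multiplies $Y^{(j)}$ by $s^{d-j}$.

**(F2)** (Harnack's inequality; Gilbarg and Trudinger, 2001, Corollary 9.25.) Consider a uniformly elliptic diffusion with Lipschitz coefficients in a connected annulus. Its exit laws from any two points of a compact subset are comparable up to a constant.

**(F3)** (Jacod and Shiryaev, 2003, Chapters VI and IX; Kurtz and Protter, 1991.) Suppose square-integrable martingales have $C$-tight predictable brackets, and their largest jumps tend to zero in $L^2$. Then they are $C$-tight, and their limit points are continuous local martingales with the limiting brackets. Stochastic integrals of jointly convergent adapted integrands converge jointly.

### A.1 Approximation by a diffusion

We need a second scaling, under which the shorter Jordan chains also contribute to the variance. Let $\Delta_r$ multiply $\mathbb U_{l,i}$ by $r^{2d-l+i}$. Define the gauge
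$$[z]=\sum_{l,i}|z_{l,i}|^{1/(2d-l+i)}.$$
It is $R$-invariant and satisfies $[\Delta_rz]=r[z]$.

Let $\Pi^c$ project onto the *core* $\mathbb U^c=\bigoplus_i\mathbb U_{d,i}$, and let $\Pi_*$ project onto $\ker N$. Put $k=\dim\mathbb U_{d,0}$. Consider
$$d\xi=(N\xi+b)\,ds+\Pi^cK\,dM,\qquad dM=\Gamma(\Pi_*\xi)^{1/2}dW.\tag{A.1}$$
This equation is invariant under $\xi\mapsto\Delta_r^{-1}\xi(r\,\cdot)$, and solutions started in the core stay there. Its coefficients are continuous with linear growth. Hence solutions exist, and the laws of all solutions started in a compact set form a compact set. If $Z$ solves (4.1), then $\Pi^cZ$ solves (A.1) from zero. Conversely, a solution of (A.1) from zero determines one of (4.1).

**Lemma A.1.** *Let $r\to\infty$, with initial states satisfying $\Delta_r^{-1}z_0\to z$ and $|w_0|\le r^{2d-1}$. Put $\xi^r(s)=\Delta_r^{-1}z_{\lfloor rs\rfloor}$. Then $(\xi^r,M^r)$ is $C$-tight, and every limit point solves (A.1) from $z$. For fixed $s_0$ and $q\ge2$, uniformly in $t\le s_0r$,*
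$$\|x_t\|_q\le Cr^{2d-1},\qquad\|U_t\|_q+\|w_t-\Phi^tw_0\|_q\le Cr^{d-1/2}.\tag{A.2}$$

*Proof.* The Marcinkiewicz–Zygmund inequality gives
$$\mathbb E(|U_t|^q\mid\mathcal F_{t-1})\le C(1+|x_{t-1}|)^{q/2}.\tag{A.3}$$
Let $\mathfrak m=\max_{t\le s_0r}\|x_t\|_q$. Iterate (2.1), use $\|\Phi^j\|\le C(1+j)^{d-1}$, and apply Burkholder's inequality. This yields
$$\mathfrak m\le Cr^{2d-1}+Cr^{d-1/2}(1+\mathfrak m)^{1/2},$$
and (A.2) follows. Taking $q>2$ also gives
$$\max_{t\le s_0r}|w_t-\Phi^tw_0|=o_P(r^{2d-1}).\tag{A.4}$$

By (A.2), the increments of $M^r$ over $h$ steps are $O(\sqrt{h/r})$ in every $L^q$. So $M^r$ is $C$-tight. Since $\Delta_r^{-1}N\Delta_r=N/r$,
$$\xi^r(t/r)=e^{tN/r}\xi^r(0)+\sum_{j\le t}e^{(t-j)N/r}\Delta_r^{-1}R^{-j}\Pi J(c+U_j).\tag{A.5}$$
We have $r^d\Delta_r^{-1}\to\Pi^c\Pi_0$ and $r^{-d}\sum_{j\le rs}R^{-j}\Pi Jc\to bs$. Summation by parts gives joint tightness and the first equation in (A.1).

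Next, $r^{1-2d}\Delta_r\to\Pi_*$, and $\sum_t|\Phi^tw_0|=o(r^{2d})$. Therefore the bracket of $\langle v,M^r\rangle$ is
$$r^{-1}\sum_{t<rs}v(t)^\top V\big(R^t\Pi_*\xi^r(t/r)\big)v(t)+o_P(1).$$
Freezing $\xi^r$ on short intervals shows that this converges to $\int_0^s\langle v,\Gamma(\Pi_*\xi)v\rangle\,du$. Now apply (F3) and martingale representation. ∎

### A.2 The diffusion away from the origin

Let $\zeta$ and $\tau_r$ be the times at which $[\xi]$ first hits $0$ and $r$. On the core, identify $\xi$ with $(Y,Y',\dots,Y^{(d-1)})$, where $Y=\Pi_*\xi\in\mathbb R^k$. For $d\ge2$, equation (A.1) becomes $dY^{(d-1)}=\sigma(Y)\,dW$. The properties of $\Gamma$ and $K$ give
$$\sigma\sigma^*(y)\asymp|y|I,\qquad|\sigma(y)-\sigma(y')|^2\le C|y-y'|^2/|y|.\tag{A.6}$$

**Lemma A.2.** *From $z\in\mathbb U^c\setminus\{0\}$, pathwise uniqueness holds up to $\zeta$. If $d\ge2$, then almost surely $\zeta=\infty$ and $\xi$ is unbounded.*

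*Proof.* For $d=1$ the coefficients are locally Lipschitz away from zero. Let $d\ge2$.

*Uniqueness.* It suffices to show that two solutions $Y,\tilde Y$ from $z\neq0$ agree for a positive time. Let $j$ be the least index with $Y^{(j)}(0)\ne0$. Stop at time one, or earlier when either $j$th derivative has moved by $|Y^{(j)}(0)|/2$. Until then $|Y(s)|\ge c_0s^j$.

Let $g(s)$ be the expected squared supremum of $Y^{(d-1)}-\tilde Y^{(d-1)}$ up to the stopped time $s$. Doob's inequality and (A.6) give
$$g(s)\le C\int_0^su^{2d-2-j}g(u)\,du.$$
The exponent is non-negative, so $g=0$. This refines the Gronwall argument of Gomez et al. (2017). Write $P_z$ for the resulting strong Markov law up to $\zeta$.

*Volume preservation.* Approximate the equation by alternating two maps. The first is $e^{hN}$. The second adds $\sqrt h\,\sigma(Y)\eta$ to $Y^{(d-1)}$, with $\eta$ an independent standard normal vector. Since $d\ge2$, both maps preserve Lebesgue measure for each value of $\eta$.

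As $h\to0$, the scheme is tight and its limit points solve the equation. For continuous $f\ge0$, the path functional $f(\xi(s))\mathbf 1_{\{s<\zeta\}}$ is lower semicontinuous. Uniqueness and Fatou's lemma therefore give $\int E_z[f(\xi(s));s<\zeta]\,dz\le\int f$. In particular, for all $s$,
$$\int P_z([\xi(s)]<\epsilon,\ s<\zeta)\,dz\le C\epsilon^Q,\qquad Q=k\sum_{i<d}(d+i)>1.\tag{A.7}$$

*Almost every starting point.* By tightness and scaling, a solution started at gauge $\epsilon$ stays between gauges $\epsilon/2$ and $2\epsilon$ for time $c_0\epsilon$ with probability at least $1/2$. Integrating (A.7) over time gives, for small $\epsilon$,
$$\int_{[z]>\epsilon}P_z(\zeta\le s)\,dz\le C(s+1)\epsilon^{Q-1}.$$
So $P_z(\zeta<\infty)=0$ for almost every $z$. Letting $s\to\infty$ in (A.7), Fatou's lemma also gives $P_z(\xi(s)\to0)=0$ for almost every $z$.

*Every starting point.* The law of $\xi(s)$ on $\{s<\zeta,\ Y(s)\ne0\}$ is absolutely continuous. Indeed, this event is covered by the events that $1/j<|Y|<j$ throughout $[s-1/j,s]$. On each of them, $\xi$ agrees with a chain to which (F1) applies. Almost surely some rational $s<\zeta$ has $Y(s)\ne0$. The Markov property extends both conclusions to every $z\ne0$.

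*Unboundedness.* On the event that $\xi$ is bounded, the local martingale $Y^{(d-1)}$ converges and $\int_0^\infty|Y|<\infty$. On $[s,s+1]$, the path $Y$ then differs by $o(1)$ from its Taylor polynomial of degree $d-1$ at $s$. That polynomial tends to zero in $L^1[0,1]$, so $\xi(s)\to0$. This event is null. ∎

**Lemma A.3.** *Suppose $d\ge2$ or $k\ge2$. There are $\gamma,\eta\in(0,1)$, $L>1$ and $s_0$ such that every solution of (A.1) with $[\xi(0)]=1$ satisfies*
$$P\Big(\exists s<s_0:\ [\xi(s)]>L,\ \min_{u\le s}[\xi(u)]>\eta\Big)>2L^{-\gamma}.$$

*Proof.* These events are open. As $\eta\downarrow0$ and $s_0\uparrow\infty$, they increase to the event that $[\xi]$ exceeds $L$ before $\zeta$. By compactness of the set of laws, it suffices to prove the bound for that event.

Let $d\ge2$. We claim that the probability is one, so that $\gamma=1/2$ and $L=9$ work. In the core this is Lemma A.2. Otherwise, the part of $\xi$ outside the core is $e^{sN}z'$ with $z'\ne0$, and it never vanishes. Also $\Pi_*e^{sN}z'$ is a non-zero polynomial. Hence the martingale $\Pi^c\Pi_0\xi$ has infinite bracket and is unbounded.

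Let $d=1$ and $k\ge2$, with generator $\mathcal L$. Put
$$f(y)=|y|+(1-\delta)\langle b,y\rangle/|b|,$$
omitting the second term if $b=0$. The Hessian of $|y|$ has $k-1$ eigenvalues equal to $1/|y|$. Thus $\mathcal Lf\ge c_0(k-1)-\delta|b|$ on $y\ne0$. For small $\delta>0$ this lower bound is positive, and $f\asymp|y|$. In particular, the exit time from a punctured ball is finite.

The quantity $\langle\nabla f,K\Gamma K^*\nabla f\rangle/f$ is bounded. Hence $\mathcal L(f^{\gamma_0})\ge0$ for some $\gamma_0<1$. Optional stopping gives $P(\tau_{2L}<\zeta)\ge c_0L^{-\gamma_0}$. Take $\gamma\in(\gamma_0,1)$ and $L$ large. ∎

### A.3 The chain selects a non-sticky solution

**Lemma A.4.** *Suppose $d\ge2$ or $k\ge2$, and fix $x_0$. Every limit point of $\xi^T$ spends zero time at the origin.*

*Proof.* Put $u(x)=[\Pi x]$ and, for $r_0\ge1$,
$$\mathcal G=\{x:\ u(x)\ge r_0,\ |\Pi_Sx|\le u(x)^{2d-1}\}.$$
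We divide the trajectory into trials and waits.

A *trial* starts at $x\in\mathcal G$, with $r=u(x)$. It ends in success on reaching a state of $\mathcal G$ with $u\ge Lr$. It ends in failure if first $u<\eta r$, or if $\lceil s_0r\rceil$ steps pass without success.

If $r_0$ is large, every trial succeeds with probability at least $2L^{-\gamma}$. Otherwise there would be a sequence of counterexamples with $r\to\infty$. Along a subsequence, Lemma A.1, Lemma A.3 and the portmanteau theorem give a contradiction. The condition on the stable part at the time of success follows from (A.4).

A *wait* starts at $x\notin\mathcal G$ and ends on hitting $\mathcal G$. Its mean length is at most $C\log(2+|x|)$. To see this, note that $|x|\le C(1+|\Pi_Sx|)$ off $\mathcal G$. By (A.3),
$$\mathbb E_x|w_1|\le\theta|w_0|+C(1+|w_0|)^{1/2}.$$
By Jensen's inequality, $\log(1+|w_t|)$ has drift at most $-c_0$ on $\mathcal G^c$ outside a finite set. The set $\mathcal G$ contains the lattice points nearest to distant points of $\mathbb U$. By irreducibility, the mean number of visits to the finite set before hitting $\mathcal G$ is bounded. Optional stopping gives the claim.

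Fix $A\ge1$. Let $t_A$ be the first time that $u(x_t)\ge AT$ or $|w_t|\ge T^{2d}$. Consider only the trials and waits started before $t_A$, and put
$$F(x)=\min\{u(x),LAT\}^\gamma\,\mathbf 1_{\mathcal G}(x).$$
A trial from $x$ increases $F$ by at least $u(x)^\gamma$ in conditional mean. A wait increases it by at least one. Since $0\le F\le(LAT)^\gamma$,
$$\mathbb E\Big[\#\text{waits}+\sum_{\text{trials}}u(\text{start})^\gamma\Big]\le(LAT)^\gamma.$$

A time $t<t_A$ with $u(x_t)<\epsilon T$ belongs either to a wait or to a trial started with $u\le\epsilon T/\eta$. A trial lasts at most $Cu(\text{start})$ steps. Therefore
$$\mathbb E\,\#\{t<t_A:u(x_t)<\epsilon T\}\le C_A\big(T^\gamma\log T+\epsilon^{1-\gamma}T\big).$$
By Lemma A.1, $\limsup_TP(t_A\le sT)\to0$ as $A\to\infty$, for each $s$. Divide the last display by $T$. Let $T\to\infty$, then $\epsilon\to0$, then $A\to\infty$. ∎

### A.4 Uniqueness from the origin

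**Lemma A.5.** *Suppose the model is regular. All solutions of (A.1) from zero that spend zero time at zero have the same joint law of $(\xi,W)$. This remains true if $W$ has extra coordinates that do not enter the equation.*

*Proof.* If $d=k=1$, the equation has the form $dY=b\,ds+C|Y|^{1/2}dW_1$. Pathwise uniqueness then follows from the Yamada–Watanabe theorem. So assume $d\ge2$ or $k\ge2$.

For a Borel function $0\le f\le1$ on the unit sphere of the gauge, put
$$h_f(z)=E_z[f(\xi(\tau_1));\ \tau_1<\zeta],\qquad0<[z]<1.$$
We have $h_1>0$ by Lemma A.2 and the proof of Lemma A.3. Steps 1 and 2 show that $h_f/h_1$ has a limit $\nu(f)$ as $z\to0$.

*Step 1: $d=1$.* Let $m_r$ and $M_r$ be the infimum and supremum of $h_f/h_1$ on $0<|z|\le r$. Apply (F2) on the sphere $|z|=r/2$ to the non-negative harmonic functions $h_1$, $h_f-m_rh_1$ and $M_rh_1-h_f$. The strong Markov property extends the resulting bounds inside that sphere. With $C$ independent of $r$ by scaling,
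$$M_{r/2}-m_r\le C(m_{r/2}-m_r),\qquad M_r-m_{r/2}\le C(M_r-M_{r/2}).$$
Adding these shows that $M_r-m_r$ contracts by a fixed factor when $r$ is halved.

*Step 2: $d\ge2$.* Here $h_1=1$. Fix $z_*$ with non-zero $Y$-component. Near that component, $\sigma$ agrees with a coefficient covered by (F1).

By (F1), the modified laws at time $s\le1$, from points close enough to $z_*$, pairwise have common mass at least $c_0$. This constant does not depend on $s$. Choose $s$ so small that the modification is felt with probability at most $c_0/4$. We obtain an open neighborhood $O$ of $z_*$ from which the true laws at time $s$ pairwise have common mass at least $c_0/2$.

We next show that $P_z(\xi(1)\in O)>0$ for every $z\ne0$. Choose a smooth path $\varphi$ whose derivatives of orders $0,\dots,d-1$ are given by $z$ at time zero and by $z_*$ at time one. We require $\varphi^{(d)}=0$ near every zero of $\varphi$. To construct it, start along the Taylor polynomial of $z$. Then avoid zero, or cross it affinely if $k=1$.

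Put $\mathcal D=Y^{(d-1)}-\varphi^{(d-1)}$, stopped when $|\mathcal D|=\epsilon$. For small $\epsilon$, the path $Y$ is bounded away from zero wherever $\varphi^{(d)}\ne0$. So Girsanov's theorem makes $\mathcal D$ a martingale under an equivalent measure.

The bracket density $a$ of $\mathcal D$ is bounded, and $a\succeq c_0(\operatorname{tr}a)I$ by (A.6). For $g(x)=(\epsilon^2-|x|^2)^2$ and $|x|\le\epsilon$,
$$\tfrac12\operatorname{tr}(a\nabla^2g)\ge\operatorname{tr}a\,\{4c_0|x|^2-2(\epsilon^2-|x|^2)\}\ge-Cg.$$
Thus $e^{Cs}g(\mathcal D(s))$ is a submartingale. Hence $|\mathcal D|<\epsilon$ on $[0,1]$ with positive probability, and for small $\epsilon$ this forces $\xi(1)\in O$.

By lower semicontinuity, $P_z(\xi(1)\in O)$ is bounded below on $[z]=1$. So the laws at time $1+s$ from any two points of this sphere have common mass at least some $\delta>0$. Choose $L'>1$ such that $P_z(\tau_{L'}\le1+s)\le\delta/8$ on the sphere. By scaling and the Markov property, the oscillation of $h_f$ on $0<[z]\le r/L'$ is at most $1-\delta/2$ times its oscillation on $0<[z]\le r$. This proves that $\nu(f)$ exists.

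*Step 3: the exit law.* Take any solution as in the statement. It has $\tau_1<\infty$. For $d\ge2$ this follows from Lemma A.2. For $d=1$, apply Itô's formula to the function used in Lemma A.3, with $|y|$ smoothed to $(|y|^2+\epsilon)^{1/2}$. The drifts are uniformly bounded and no time is spent at zero. Letting $\epsilon\to0$ gives $\mathbb E\tau_1<\infty$.

Set $\zeta_0=0$. Let $\alpha_j$ be the first time after $\zeta_j$ at which $[\xi]=\epsilon$, and let $\zeta_{j+1}$ be the next zero of $\xi$. By uniqueness away from zero,
$$\mathbb Ef(\xi(\tau_1))=\sum_j\mathbb E[h_f(\xi(\alpha_j));\ \alpha_j<\tau_1],\qquad1=\sum_j\mathbb E[h_1(\xi(\alpha_j));\ \alpha_j<\tau_1].$$
Letting $\epsilon\to0$ gives $\mathbb Ef(\xi(\tau_1))=\nu(f)$. By scaling, the law of $\xi(\tau_\epsilon)$ is the same for all these solutions, for every $\epsilon$.

*Step 4: deleting small pieces.* On $\{\zeta_j<\infty\}$, the conditional law of the process after $\zeta_j$ is again that of such a solution. So Step 3 determines the conditional law of $\xi(\alpha_j)$. Lemma A.2 then determines the conditional law of the piece of $(\xi,W-W(\alpha_j))$ on $[\alpha_j,\zeta_{j+1}]$.

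Delete the intervals $[\zeta_j,\alpha_j)$ and concatenate the remaining pieces. The result has a law that does not depend on the solution. The time deleted before $s$ is at most $\int_0^s\mathbf 1\{[\xi]\le\epsilon\}\,du$, which tends to zero. The deleted part of each coordinate of $W$ has this deleted time as its bracket. Thus the concatenations converge to $(\xi,W)$ locally uniformly in probability. ∎

**Proof of Theorem 4.1.** Apply Lemma A.1 with $r=T$ and $z=0$. Formula (A.5) also holds with $D_T$ in place of $\Delta_r$, and $T^dD_T^{-1}\to\Pi_0$. Hence $(Z^T,M^T)$ is $C$-tight and its limit points solve (4.1).

If $d=k=1$, regularity gives $b\ne0$. Then $Y$ is a multiple of a squared Bessel process of positive dimension, so it is non-sticky. In the other cases, Lemma A.4 shows that $\xi=\Pi^cZ$ spends zero time at zero. For $d=1$ this is non-stickiness. For $d\ge2$, Lemma A.2 gives $\xi(s)\ne0$ for all $s>0$. The positive zeros of $Y$ are then isolated, since some derivative is non-zero at each of them.

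Lemma A.5 identifies the limit, because $Z$ and $M$ are functionals of $(\xi,W)$. The last assertion follows from (A.4) and $T^{1-2d}D_T\to\Pi_{d-1}$. ∎

### A.5 Proof of Theorem 4.2

Write $Z_t=Z^T(t/T)$, $Y_t=\Pi_{d-1}Z_t$, $\tilde w_t=T^{1/2-d}w_t$ and $\tilde U_t=T^{1/2-d}U_t$. By (A.2) and (A.5), all their moments are bounded for $t\le T$. In every $L^q$,
$$Z_t-Z_{t-h}=O(\sqrt{h/T}),\qquad\operatorname{Cov}(\tilde U_{t+1}\mid\mathcal F_t)=V(R^tY_t)+O(T^{-1/2}).\tag{A.8}$$

**Lemma A.6.** *Let $f_t$ be scalar functions on $\mathbb U$ that are uniformly Lipschitz and uniformly bounded at zero. In both the regular and the exceptional case, uniformly in $t'\le T$,*
$$\frac1T\sum_{t\le t'}f_t(Z_t)\,\tilde w_t=O_P(T^{-1/4}),\qquad\frac1T\sum_{t\le t'}f_t(Z_t)\big(\tilde w_t\tilde w_t^*-\mathcal S(R^tY_t)\big)=O_P(T^{-1/4}).$$

*Proof.* Let $h=\lceil\sqrt T\rceil$, and discard the first $h$ terms. By (A.8), replacing $Z_t$ and $Y_t$ with $Z_{t-h}$ and $Y_{t-h}$ costs $O(T^{-1/4})$. Iterating (2.1) on $\mathbb S$ gives
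$$\tilde w_t=\sum_{j<h}\Phi^j\Pi_SJ\tilde U_{t-j}+O(T^{-1/2})$$
in every $L^q$. By (A.8), both summands therefore have conditional mean $O(T^{-1/4})$ given $\mathcal F_{t-h}$. After centering, each sum splits into $h$ martingales according to the residue of $t$ modulo $h$. Doob's inequality bounds their total by $O_P(\sqrt{Th})$. ∎

Use the normalized regressors $\tilde w_t$ and
$$g_t=(D_T^{-1}\Pi x_t,1)=\sum_\lambda\lambda^t\tilde Z^T_\lambda(t/T),$$
where $\tilde Z_\lambda^T$ is formed from $Z^T$. Distinct frequencies average out. Hence Theorem 4.1 and Lemma A.6 show that $T^{-1}$ times the Gram matrix converges to $\operatorname{diag}(H_U,H_S)$. By (F3),
$$T^{-1/2}\sum_t\tilde U_tg_{t-1}^*=\sum_\lambda\int_0^1dM^T_\lambda(s)\,\tilde Z^T_\lambda(s-)^*\Rightarrow G_U.$$

Consider the martingale $T^{-1/2}\sum_{t\le Ts}\tilde w_{t-1}\otimes\tilde U_t$. By (A.8) and Lemma A.6, its bracket converges to $\int_0^s\Omega(Y)\,du$, and its bracket with $M^T$ vanishes. Any limit is thus $\int\Omega(Y)^{1/2}dW'$, where $(W,W')$ is a standard Brownian motion. One non-sticky solution has $W'$ independent of $(Z,W)$. By Lemma A.5, all of them do. This identifies the stable score as $G_S$.

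The columns of the matrices $\Phi^jJ$ span the state space. So $\mathcal S(y)$ is positive definite on $\mathbb S$ for $y\ne0$, and $H_S$ is invertible.

The matrix $H_U$ is block diagonal over $\lambda$. If it were singular, then $\ell'P_\lambda Z\equiv0$ on $[0,1]$ for some functional with $\ell'P_\lambda\ne0$. The pathwise quadratic variation of $\Pi_0Z$ is positive definite on $\operatorname{ran}\Pi_0$, so $\ell'P_\lambda\Pi_0=0$. Differentiating gives $\ell'P_\lambda NZ\equiv0$. Repeating the argument gives $\ell'P_\lambda N^j\Pi_0=0$ for all $j$, a contradiction.

The two limits now follow from (3.1). They imply $\sqrt T(\hat\Theta-\Theta)\Rightarrow G_SH_S^{-1}\Pi_S$, and the delta method gives the limit of the projection estimator.

It remains to treat the intercept. Its limit is $\int_0^1\kappa\,dM_1$, where $\kappa$ is a functional of $Z$ with $\int_0^1\kappa\,ds=1$. Decompose
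$$dM=\Gamma K^*(K\Gamma K^*)^{-1}K\,dM+dM^\perp.$$
The first term is determined by $Z$. The bracket density of $M^\perp$ is a function of $Y$ and is positive definite on $\ker K$. Regenerating $M^\perp$ from an independent Brownian motion gives another non-sticky solution. By uniqueness, $M^\perp$ is therefore Gaussian given $Z$.

The rank of $P_1\Pi_0J$ is $\dim\ker(I-\sum_h\mathbf B_h\otimes\mathbf A_h)$. If this is less than $mn$, then $\ker K$ contains a vector with $v_1\ne0$. The limit then has a non-degenerate conditionally Gaussian component. ∎

### A.6 Proof of Theorem 4.3

Let $c_*=0$ if $\lambda=1$, and $c_*=\ell Jc/2$ if $\lambda=-1$. Then $\mu_t=\lambda^t(\ell x_t-c_*)$ is a martingale with increments $\lambda^t\ell JU_t$.

*Step 1: the stable part.* We construct variables $\Xi_t$, with all moments bounded in $t$, such that
$$|w_t|^2\le\Xi_t(\Xi_t+|\mu_t|).\tag{A.9}$$
By (A.3), the variables $\chi_t=(1+|U_t|)^2/(1+|x_{t-1}|)$ have bounded moments. Start with $\Xi_0=|w_0|$, and suppose that (A.9) holds at $t-1$. For a large constant $A$, put
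$$\Xi=\max\{\Xi_{t-1},A(1+\chi_t)\},\qquad y=\Xi+|\mu_{t-1}|.$$
Then $|w_{t-1}|\le\sqrt{\Xi y}\le y$ and $1+|U_t|\le C\sqrt{\Xi y/A}$. With $\delta=C/\sqrt A$, it follows that
$$|w_t|\le(\theta+\delta)\sqrt{\Xi y},\qquad\Xi+|\mu_t|\ge(1-\delta)y.$$
Choose $A$ so that $\theta_1=(\theta+\delta)/\sqrt{1-\delta}<1$. Then (A.9) holds with $\Xi_t=\theta_1\Xi$. This contracting recursion bounds the moments.

Consequently $\varepsilon_t=(\mu_t-\mu_{t-1})/(1+|\mu_{t-1}|)^{1/2}$ also has bounded moments.

*Step 2: a law of large numbers.* Let $\psi(y)=\int_0^\infty(|y|-a)_+\,da/(1+a)$, so that $\psi''(y)=1/(1+|y|)$. Put
$$\mathcal R_t=\psi(\mu_t)-\psi(\mu_{t-1})-\psi'(\mu_{t-1})(\mu_t-\mu_{t-1})\ge0.$$
Distinguish whether the increment exceeds $(1+|\mu_{t-1}|)/2$ in absolute value. In either case $\mathcal R_t\le\varepsilon_t^2+2\varepsilon_t^4$. So $\mathcal R_t$ has bounded moments.

The chain has no stationary law $\pi$. Suppose otherwise, and let $g_a(x)\ge0$ be the one-step drift of $(|\mu_t|-a)_+$ from state $x$. The difference $g_0-g_a$ is the drift of a bounded function, so $\pi(g_a)=\pi(g_0)$. This value is positive, because $\mu_t$ can change sign. Integrating against $da/(1+a)$ gives $\mathbb E_\pi\mathcal R_1=\infty$. By Fatou's lemma, this contradicts $\sup_t\mathbb E\mathcal R_t<\infty$.

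By irreducibility, the probability that $x_t$ lies in a given finite set now tends to zero. With (A.9), this gives $|\mu_t|\to\infty$ in probability and $|w_t|/(1+|\mu_t|)\to0$ in $L^1$. Hence $\mathcal R_t-\varepsilon_t^2/2\to0$ and $\mathbb E(\varepsilon_t^2\mid\mathcal F_{t-1})\to v$, both in $L^1$. The weak law for martingale differences yields
$$T^{-1}\sum_{t\le T}\mathcal R_t\xrightarrow{P}v/2.\tag{A.10}$$

*Step 3: a change of clock.* Put $r=vT/(2\log T)$, so that $r\log r\sim vT/2$. Define
$$a_t=vr^{-2}\sum_{j<t}(1+|\mu_j|),\qquad\kappa(s)=\max\{t\le T:a_t\le s\},\qquad\mathcal W^T(s)=r^{-1}\sum_{t\le\kappa(s)}\lambda^tU_t.$$
Each $\kappa(s)$ is a stopping time. By (A.2), $\sum_{t\le T}(1+|w_t|)=O_P(T^{3/2})$, and the largest of the $|U_t|$ is $O(T^{3/4})$ in $L^2$. Also $\max_{t\le T}|\mu_t|=O_P(T)$. Thus the bracket of $\mathcal W^T$ is $(s\wedge a_T)V(e)/v+o_P(1)$. By (F3), along subsequences,
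$$(\mathcal W^T,\ \mu_\kappa/r,\ a_T)\Rightarrow(\mathcal W(\cdot\wedge a),\ \omega(\cdot\wedge a),\ a),\qquad a\in[0,\infty].$$

Now $\psi(ry)/(r\log r)\to|y|$ locally uniformly. Also $\psi'(ry)/\log r\to\operatorname{sign}y$, locally boundedly and uniformly on compact sets that avoid zero. Brownian motion spends zero time at zero. So (F3) and Tanaka's formula give, jointly,
$$(r\log r)^{-1}\sum_{t\le\kappa(s)}\mathcal R_t\Rightarrow\mathsf L(s\wedge a).$$
By (A.10), the left side is at most $1+o_P(1)$, with equality when $s\ge a_T$. Since $\mathsf L(\infty)=\infty$, we get $a<\infty$ and $\mathsf L(a)=1$. Almost surely $\mathsf L$ equals one at a single time, so $a=\tau$.

This proves the limit of the maximum. It also gives
$$\frac v{r^2}\sum_{t<T}|\mu_t|\Rightarrow\tau,\qquad\frac v{r^3}\sum_{t<T}\mu_t^2\Rightarrow\mathcal I,\qquad\frac1{r^2}\sum_{t\le T}U_t\,\ell x_{t-1}\Rightarrow\lambda\int_0^\tau\omega\,d\mathcal W.$$

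*Step 4: the estimator.* The errors in (A.8) and Lemma A.6 are negative powers of $T$. They remain negligible when $r$ replaces $T$ in the normalization. Since $\mathcal S(ye)=|y|\mathcal S(e)$, the Gram matrix of $(r^{-3/2}\ell x_t,\ r^{-1}w_t,\ T^{-1/2})$ converges to
$$\operatorname{diag}\big(\mathcal I/v,\ \tau\mathcal S(e)/v,\ 1\big).$$
Here the entry pairing the first and last regressors is $O_P(\sqrt{r/T})$, and the other off-diagonal entries vanish by Lemma A.6.

By the same lemma, the martingale $r^{-3/2}\sum_{t\le\kappa(s)}w_{t-1}\otimes U_t$ has vanishing bracket with $\mathcal W^T$. Its own bracket converges to
$$v^{-1}\int_0^{s\wedge\tau}|\omega|\,du\ \ \mathcal S(e)\otimes V(e).$$
By Lévy's characterization, its limit is driven by a Brownian motion independent of $\mathcal W$. Given $\mathcal W$, its terminal value is centered normal with covariance $v^{-1}\mathcal I\,\mathcal S(e)\otimes V(e)$.

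Finally, $\sum_tU_t=O_P(r)$, because its bracket is $O_P(r^2)$. Substituting in (3.1) and using $T/\log T=2r/v$ gives the two limits for $\hat\Theta$. The delta method gives the limit of the projection estimator. For the intercept, $\sum_t\ell x_t=O_P(r^2)$ and $\sum_tw_t=O_P(T^{5/4})$, so
$$\hat c-c=T^{-1}\Big(\sum_tU_t-(\hat\Theta-\Theta)\sum_tx_{t-1}\Big)=O_P(r/T).\qquad∎$$
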